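# Bayesian Algorithms for Adversarial Online Learning: from Gaussian to Maximin Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Terenin and Negrea bound the adversarial regret of full-information Thompson sampling when its prior is a Gaussian process compatible with the reward class. We prove a bound in terms of the minimax regret itself, with no compatibility condition. On every compact action space, for every bounded reward class closed under negation, and at every horizon, Thompson sampling with the maximin adversary as its prior has at most **four times the minimax regret**. The constant cannot be lowered below three. Under geometric stopping the constant is two, which is sharp. Without symmetry, Thompson sampling attains the sequential Rademacher bound. Time-homogeneous Gaussian priors cannot give these guarantees: on some games our bound is $4\sqrt T$, while all such priors incur linear regret.

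## 1 Introduction

In online learning, a learner repeatedly chooses an action from a space $X$ while an adversary chooses a reward function from a class $Y$. A Bayesian learner can approach this game by placing a prior on the adversary, simulating the remaining rounds, and playing the action that wins the simulation. Gravin, Peres and Sivan (2016) showed that this form of Thompson sampling is exactly minimax for two and three experts under geometric stopping, when the prior is the maximin adversary.

Terenin and Negrea (2025) carried the algorithm to infinite action spaces, using priors that draw each reward independently from a Gaussian process $\gamma\sim\mathrm{GP}(0,k)$. Their main theorem assumes, along with regularity of $k$, that $\|y\|_\infty\le\beta$, $k(x,x)=\sigma^2$, and
$$
y(x)-y(x')\frac{k(x,x')}{\sigma^2}\le C_{Y,k}\Big(1-\frac{k(x,x')}{\sigma^2}\Big)\qquad\text{for all }y\in Y,\ x,x'\in X.\tag{1}
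$$
It bounds the regret by
$$
\sqrt T\Big(1+\frac{\beta(\beta+C_{Y,k})}{\sigma^2}\Big)\,\mathbb E\sup_{x\in X}\gamma(x).\tag{2}
$$
Using this theorem requires finding a kernel for each class, and it does not say how far (2) is from optimal. Its authors ask whether strong adversaries make minimax-rate priors in general. We study the following form of their question.

> *Is there one rule for choosing the prior under which Thompson sampling is within a universal constant of the minimax regret, whatever the action space, reward class and horizon?*

For all classes closed under negation, the answer is yes, and the rule is the original one of Gravin, Peres and Sivan. Specifically, we:

1. Bound the excess regret of optimal priors, which are generally dependent across time, by deleting a random round from the simulation. The argument uses no Hessians and allows ties.
2. Prove that the maximin prior gives at most $4$ times the minimax regret whenever $Y=-Y$, and that no constant below $3$ is possible in this statement (Theorem 9 and Proposition 12).
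3. Show, for every bounded class, that Thompson sampling attains $2(1+1/T)$ times the sequential Rademacher complexity (Theorem 10).
4. Obtain the sharp factor $2$ under geometric stopping, and a single prior that is within a factor $20$ at all horizons simultaneously (Theorem 11).
5. Recover (2) under a weaker hypothesis, and exhibit games where our regret is at most $4\sqrt T$ while every centered IID Gaussian prior has regret at least $T/60$ (Propositions 13 and 14).

Earlier optimality results for probability matching rely on solving the game. Besides that of Gravin, Peres and Sivan, they include the results of Abernethy, Warmuth and Yellin (2008) and Luo and Schapire (2014), whose optimal adversaries are static. For the standard expert game, continuum limits have been solved for four and five experts (Bayraktar, Ekren and Zhang, 2020; Calder and Drenska, 2026). Our proof never identifies the optimal adversary. It also differs from Bayesian analyses such as that of Bubeck and Sellke (2019), where rewards are drawn from the prior: here one prior must handle every sequence.

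The closest general framework is that of Rakhlin, Shamir and Sridharan (2012). They show that conditional sequential Rademacher complexity yields an algorithm that solves a min–max problem in each round. Their random playouts require a fixed distribution that dominates the adversary. Theorem 10 shows that following the winner of a playout of the optimal tree suffices, with no such distribution.

For regularization methods, universality was established by Srebro, Sridharan and Tewari (2011) and sharpened by Gatmiry, Schneider and Jegelka (2024). The latter match the long-horizon coefficient of $\sqrt T$, up to a constant, in symmetric finite-dimensional games. We compare with the minimax regret at each horizon, and allow infinite dimension. To our knowledge, no universality theorem was known for Thompson sampling.

## 2 Online Learning with General Reward Classes

Let $X$ be compact and metrizable, and let $Y\subseteq C(X)$ be a nonempty Borel set with $\beta=\sup_{y\in Y}\|y\|_\infty<\infty$. Write
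$$
h(f)=\max_{x\in X}f(x),\qquad y_{1:t}=y_1+\dots+y_t,\qquad \langle y,p\rangle=\mathbb E_{x\sim p}\,y(x).
$$
In round $t$, the learner draws an action from a distribution $p_t$ determined by $y_1,\dots,y_{t-1}$, and then observes $y_t\in Y$. Its regret is
$$
R(p,y)=h(y_{1:T})-\sum_{t=1}^T\langle y_t,p_t\rangle .
$$
The minimax regret is $R_T^*=\inf_p\sup_{y\in Y^T}R(p,y)$. Our upper bounds hold for every sequence $y$. Since the learner samples afresh in each round, they also bound the expected regret against adaptive adversaries.

We call $Y$ *symmetric* if $Y=-Y$. Norm balls are symmetric, as are both example classes of Terenin and Negrea. Adding constants to rewards does not affect regret, so classes such as $[0,1]^N$ are covered too. We do not assume convexity.

## 3 Thompson Sampling with Optimal Priors

We use the algorithm of Terenin and Negrea without modification. A *prior* is specified by Borel transition kernels, which give the law of the next virtual reward $\gamma_t$ after every history.

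**Definition 1 (Thompson sampling).** In round $t$, draw $\gamma_t,\dots,\gamma_T$ from the prior given $\gamma_1=y_1,\dots,\gamma_{t-1}=y_{t-1}$. Play a maximizer of $y_{1:t-1}+\gamma_{t:T}$, chosen by any measurable tie-breaking rule.

### 3.1 Optimal Virtual Adversaries

We treat several priors at once by specifying the moves available to the virtual adversary. A *menu* $\mathcal Q$ is a nonempty set of laws on $C(X)$ with $\sup_{\nu\in\mathcal Q}\mathbb E_\nu\|\gamma\|_\infty<\infty$. The best expected reward against $\nu$ is $m(\nu)=h(\mathbb E_\nu\gamma)$. Following the dual form of the game (Abernethy et al., 2009), set
$$
(B\Phi)(f)=\sup_{\nu\in\mathcal Q}\big\{\mathbb E_\nu\Phi(f+\gamma)-m(\nu)\big\},\qquad V_n=B^nh,\qquad v_n=V_n(0).\tag{3}
$$

A *$\mathcal Q$-adversary of length $n$* is a sequence $\gamma_1,\dots,\gamma_n$, adapted to some filtration $(\mathcal F_i)$, such that the law $\nu_i$ of $\gamma_i$ given $\mathcal F_{i-1}$ lies in $\mathcal Q$. The filtration, including $\mathcal F_0$, may carry extra randomness. With $m_i=m(\nu_i)$, the adversary's *payoff from $f$* is
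$$
J(f)=\mathbb E\big[h(f+\gamma_{1:n})-m_{1:n}\big].
$$
The law of the sequence is held fixed when $f$ varies.

**Definition 2.** A prior with kernels in $\mathcal Q$ is *$\varepsilon$-optimal* if, after every history $y_1,\dots,y_{t-1}$, its continuation satisfies $J(y_{1:t-1})\ge V_{T-t+1}(y_{1:t-1})-\varepsilon$. It is *optimal* if $\varepsilon=0$.

Three menus will be used.

- The *full menu* contains all laws on $Y$. Its optimal priors are the *maximin priors*.
- The *coin menu* contains the uniform law on $\{y,-y\}$ for each $y\in Y$. Its priors are centered, and hence equalizing. Its value $v_n$ is the unnormalized sequential Rademacher complexity (Rakhlin, Sridharan and Tewari, 2015), which we denote by $r_n$.
- A *singleton menu* gives an IID prior, which is automatically optimal.

If all laws in the menu are carried by $Y$, every learner has expected regret at least $J(0)$ against the prior. Together with the next lemma, this gives $v_T\le R_T^*$.

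**Lemma 3.** *Each $V_n$ is convex and $1$-Lipschitz, and $J\le V_n$ for every $\mathcal Q$-adversary of length $n$. An $\varepsilon$-optimal prior exists for every $\varepsilon>0$. If $Y$ is compact, the full and coin menus have optimal priors.*

Allowing $\varepsilon>0$ also shows that our results do not depend on conditioning on null events. If $Y$ is countable, the full menu has $\varepsilon$-optimal priors that give every sequence positive probability, so that Bayes' rule determines the posterior uniquely.

### 3.2 A Deletion Bound on Excess Regret

The first step is an envelope argument. For independent perturbations, it is the gradient identity used by Abernethy et al. (2014) and by Terenin and Negrea. Optimality lets it survive dependence across time.

**Lemma 4.** *Under an $\varepsilon$-optimal prior, with $n=T-t+1$ and $f=y_{1:t-1}$, Thompson sampling satisfies*
$$
\langle g,p_t\rangle\le V_n(f+g)-V_n(f)+\varepsilon\qquad\text{for all }g\in C(X).
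$$

The second step replaces the Hessian estimate of the Gaussian analysis. It bounds the worth of one extra round, from any position, by the average worth of a round from the origin.

**Lemma 5.** *For every menu, every $n\ge1$ and every $f\in C(X)$,*
$$
V_n(f)-V_{n-1}(f)\le\frac{v_n}{n}.
$$
*In particular, $v_n/n$ is non-increasing.*

Proofs appear in the appendices. This one is a leave-one-out argument: an adversary with $n-1$ rounds imitates one with $n$ rounds by simulating a randomly chosen round without playing it.

It remains to connect the menu to the true reward class. The following condition takes the place of (1). For singleton menus, it is a variant of the playout assumption of Rakhlin, Shamir and Sridharan.

**Definition 6.** A menu *dominates* $Y$ if, for all $n\ge0$, $f\in C(X)$ and $y\in Y$,
$$
V_n(f+y)+V_n(f-y)\le2V_{n+1}(f).
$$

By (3), every menu containing the coin menu dominates $Y$. By convexity, domination implies $V_n\le V_{n+1}$.

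**Proposition 7.** *Consider Thompson sampling with an $\varepsilon$-optimal prior, and any $y\in Y^T$.*

1. *If the menu dominates $Y$, then $R(p,y)\le v_T+\sum_{n=1}^Tv_n/n+T\varepsilon$.*
2. *If the menu dominates $2Y$, then $R(p,y)\le v_{T+1}+T\varepsilon\le(1+1/T)v_T+T\varepsilon$.*

For a centered optimal prior, $v_T$ is what Terenin and Negrea call the prior regret. The proposition thus bounds their excess regret using prior regrets alone.

### 3.3 Minimax Guarantees via Maximin Priors

Bounding each $v_n$ by $v_T$ would lose a factor $\log T$. To avoid this, we show that the value grows at least like the square root of the horizon.

**Lemma 8.** *If $Y$ is symmetric, then the full and coin menus both satisfy $\sum_{n=1}^Tv_n/n\le2.98\,v_T$.*

The proof stretches each round of a short game into a block of coin flips. Blocking is a standard lower-bound device (Ben-David, Pál and Shalev-Shwartz, 2009; Rakhlin, Sridharan and Tewari, 2015). Our version switches to a fresh reward function whenever the walk reaches a new minimum, which lets a block imitate an arbitrary law on $Y$. Combining the lemma with Proposition 7 gives the main result.

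**Theorem 9.** *Let $Y$ be symmetric and let $T\ge1$. Thompson sampling with any $\varepsilon$-optimal prior for the full menu or the coin menu satisfies*
$$
\sup_{y\in Y^T}R(p,y)\le v_T+\sum_{n=1}^T\frac{v_n}n+T\varepsilon\le3.98\,v_T+T\varepsilon .
$$
*In particular, for every maximin prior, and more generally whenever $\varepsilon\le R_T^*/(50T)$,*
$$
\sup_{y\in Y^T}R(p,y)\le4R_T^* .
$$

For the coin menu, one equalizing adversary supported on $Y$ certifies both sides of
$$
r_T\le R_T^*\le\sup_yR(p,y)\le4r_T .
$$
This carries out, for every symmetric class, the passage from lower to upper bounds proposed by Terenin and Negrea. If the prior may leave $Y$, we can drop symmetry and improve the constant.

**Theorem 10.** *For any bounded class $Y$, Thompson sampling with an $\varepsilon$-optimal prior for the coin menu of $2Y$ satisfies*
$$
\sup_{y\in Y^T}R(p,y)\le2(1+1/T)\,r_T+T\varepsilon .
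$$
*If $Y$ is symmetric, the right side is at most $2(1+1/T)R_T^*+T\varepsilon$.*

Up to the factor $1+1/T$, this matches the general bound $R_T^*\le2r_T$ of Rakhlin, Sridharan and Tewari, including its constant.

### 3.4 Priors over the Horizon

Now let the prior include a random horizon $\tau\ge1$, independent of the rewards. A maximin prior is one that maximizes the expected payoff up to $\tau$, over the full menu, after every history. In round $t$, Thompson sampling draws $\tau$ given $\tau\ge t$, simulates up to that time, and plays the winner. For compact $Y$ and the two horizon laws below, maximin priors exist (Appendix B).

**Theorem 11.** *Let $Y$ be compact and symmetric, and run Thompson sampling with a maximin prior.*

1. *If $\mathbb P(\tau\ge t)=\rho^{t-1}$ with $0<\rho<1$, the expected regret at time $\tau$ is at most twice the minimax regret of the geometrically stopped game.*
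2. *If $\mathbb P(\tau\ge t)=2/(t(t+1))$, the regret after $T$ rounds is at most $20R_T^*$, for every $T$ and every reward sequence.*

## 4 Examples

We first test the constants and hypotheses on finite games. We then turn to infinite action spaces and compare with Gaussian priors.

### 4.1 Finitely Many Experts

**Proposition 12.** *There are a symmetric two-expert game with $R_T^*\to\infty$, a maximin prior, and a tie-breaking rule for which Thompson sampling has worst-case regret at least $3R_T^*-3$ for every even $T$. Under geometric stopping, its ratio to the minimax regret tends to $2$ as $\rho\to1$.*

In this game $v_n\sim\sqrt{2n/\pi}$, so the first inequality of Theorem 9 is asymptotically an equality.

Symmetry cannot simply be removed from Theorem 9. Take $X=\{1,\dots,T+1\}$ and $Y=\operatorname{conv}\{0,-e_1,\dots,-e_T\}$. The last action is always best, so $R_T^*=0$. Moreover $V_n=h$, so the zero prior is maximin. If ties go to the smallest index, the sequence $y_t=-e_t$ causes regret $T$.

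Nor is it enough for the prior to certify a lower bound of the right order. For $Y=[-1,1]^2$, a prior that flips coins for $T/2$ rounds and then plays zero does so. In the second half, Thompson sampling is follow-the-leader, which has linear worst-case regret.

### 4.2 Infinite Action Spaces

On $X=[0,1]^d$, closed bounded-Lipschitz balls, Hölder balls, and balls of $W^{s,\infty}$ with $s\ge1$ are symmetric, and are compact in $C(X)$. Theorems 9 and 11 therefore apply, with constants independent of dimension, smoothness, radius and horizon. Terenin and Negrea treat the first of these classes, without proving a matching lower bound, and leave the last for future work.

No smoothness parameter is needed. Let $X\subseteq\{0,1\}^{\mathbb N}$ be a closed hypothesis class of Littlestone dimension $D$, with rewards $x\mapsto\pm(x_i-\frac12)$. Alon et al. (2021) prove that $r_T=O(\sqrt{DT})$. By Theorem 9, Thompson sampling has regret $O(\sqrt{DT})$.

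Gaussian priors fit the framework as singleton menus.

**Proposition 13.** *Let $\gamma\sim\mathrm{GP}(0,k)$ have continuous paths. Put $w=\mathbb E\,h(\gamma)$ and $d_k(x,x')^2=\mathbb E(\gamma(x)-\gamma(x'))^2$. Suppose that $|y(x)-y(x')|\le L\,d_k(x,x')$ for all $y\in Y$ and $x,x'\in X$. Then Thompson sampling with this IID prior satisfies*
$$
R(p,y)\le(1+L^2)\sqrt T\,w .
$$
*If $L\le1/\sqrt{2\pi}$, the menu dominates $2Y$ and $R(p,y)\le\sqrt{T+1}\,w$. The hypotheses of (2) allow $L^2=\beta(\beta+C_{Y,k})/\sigma^2$.*

This contains (2), and shows that (1) implies domination after rescaling the prior. We include it for comparison and do not claim its rate as new. A Gaussian-width bound for non-convex Lipschitz costs with linear perturbations appears in Hazan (Chapter 14 of the current arXiv version).

### 4.3 A Game where Gaussian Priors Fail

No sharper analysis of IID Gaussian priors, and no better choice of kernel, could yield Theorem 9.

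**Proposition 14.** *For every $T\ge2$ there is an $N$ such that the following holds for $X=\{1,\dots,N\}$ and $Y=\{y:\|y\|_1\le1\}$. Thompson sampling with an optimal prior for the coin menu has regret at most $4\sqrt T$. With any IID prior $\mathrm{GP}(0,k)$ and any tie-breaking rule, its worst-case regret is at least $T/60$.*

## 5 Discussion

We showed that probability matching against the maximin adversary is within a factor four of optimal in every symmetric full-information game. The proof uses three properties of the value function: the posterior of the winner is a subgradient, one round can be deleted cheaply, and short games can be stretched into long ones.

These are regret guarantees, and we make no claim about running time. The priors are defined by a dynamic program, which can be far more expensive than sampling a Gaussian process. Theorem 9 shows that solving it to additive accuracy of order $R_T^*/T$ is enough, and it would be useful to know for which classes this can be done efficiently. We also leave open the best constant in Theorem 9, which lies between $3$ and $3.98$, and the choice of prior for asymmetric classes whose minimax regret is much smaller than $r_T$.

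## Appendix A. General Regret Bounds for Optimal Priors

**Proof of Lemma 3.** The function $h$ is convex and $1$-Lipschitz, and $B$ preserves both properties. For any $\mathcal Q$-adversary, (3) shows that
$$
V_{n-i}(f+\gamma_{1:i})-m_{1:i},\qquad i=0,\dots,n,
$$
is a supermartingale. Hence $J(f)\le V_n(f)$. If each kernel comes within $\eta$ of the corresponding supremum in (3), the expectation drops by at most $\eta$ per step, and the prior is $T\eta$-optimal.

To construct such kernels, partition the separable space $C(X)$ into countably many Borel cells of diameter at most $\eta/3$. For each $n$ and each cell, choose a law within $\eta/3$ of the supremum at one point of the cell. The objective and its supremum are $1$-Lipschitz in $f$, so this law is within $\eta$ throughout the cell.

For the full menu on a countable $Y$, we may also mix each chosen law with weight $\eta'$ of a fully supported law. This changes the objective by at most $4\beta\eta'$, which proves the remark following the lemma.

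If $Y$ is compact, the full and coin menus are weakly compact and metrizable, and the objective is jointly continuous in $(f,\nu)$. A Borel maximizer then exists by the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). ∎

**Proof of Lemma 4.** Let $J$ be the payoff of the continuation sampled in round $t$, and let $x_t$ be the resulting action. Since $x_t$ maximizes $f+\gamma_{t:T}$,
$$
h(f+g+\gamma_{t:T})\ge h(f+\gamma_{t:T})+g(x_t).
$$
Taking expectations and using Lemma 3 gives
$$
V_n(f+g)\ge J(f+g)\ge J(f)+\langle g,p_t\rangle\ge V_n(f)-\varepsilon+\langle g,p_t\rangle .\qquad∎
$$

**Proof of Lemma 5.** Take any $\mathcal Q$-adversary of length $n$, and let $x^*$ be a measurable maximizer of $f+\gamma_{1:n}$. Fix $i\le n$ and delete $\gamma_i$. The remaining sequence is a $\mathcal Q$-adversary of length $n-1$ for the filtration
$$
\mathcal G_j=\mathcal F_j\quad(j\le i-2),\qquad \mathcal G_j=\mathcal F_{j+1}\quad(j\ge i-1),
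$$
and each remaining reward has the same conditional law as before. By Lemma 3,
$$
V_{n-1}(f)\ge\mathbb E\big[(f+\gamma_{1:n}-\gamma_i)(x^*)-m_{1:n}+m_i\big]=J(f)-\mathbb E\big[\gamma_i(x^*)-m_i\big].
$$
Averaging over $i$ gives
$$
V_{n-1}(f)\ge J(f)-\frac1n\mathbb E\big[\gamma_{1:n}(x^*)-m_{1:n}\big]\ge J(f)-\frac{J(0)}n\ge J(f)-\frac{v_n}n .
$$
The construction in Lemma 3 makes $J(f)$ arbitrarily close to $V_n(f)$, which proves the inequality. At $f=0$, it reads $(n-1)v_n\le nv_{n-1}$. ∎

**Proof of Proposition 7.** Fix $t$, and write $n=T-t+1$ and $f=y_{1:t-1}$. Lemma 4 with $g=-y_t$ gives
$$
-\langle y_t,p_t\rangle\le V_n(f-y_t)-V_n(f)+\varepsilon.\tag{4}
$$

For the first claim, Lemma 5 and domination give
$$
V_n(f-y_t)\le V_{n-1}(f-y_t)+\frac{v_n}n\le2V_n(f)-V_{n-1}(f+y_t)+\frac{v_n}n .
$$
Substituting into (4),
$$
-\langle y_t,p_t\rangle\le V_n(y_{1:t-1})-V_{n-1}(y_{1:t})+\frac{v_n}n+\varepsilon .
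$$
Summed over $t$, the first two terms telescope to $v_T-h(y_{1:T})$, and the claim follows.

For the second claim, convexity gives $V_n(f\pm y_t)\le\frac12V_n(f)+\frac12V_n(f\pm2y_t)$. Adding the two inequalities and using domination of $2Y$,
$$
V_n(f+y_t)+V_n(f-y_t)\le V_n(f)+V_{n+1}(f).
$$
Thus (4) yields $-\langle y_t,p_t\rangle\le V_{n+1}(y_{1:t-1})-V_n(y_{1:t})+\varepsilon$. Summing and using $V_1\ge h$, we obtain $R(p,y)\le v_{T+1}+T\varepsilon$. Finally, $v_{T+1}\le(1+1/T)v_T$ by Lemma 5. ∎

## Appendix B. Minimax Regret Bounds for Maximin Priors

Let $S_0=0,S_1,\dots$ be a simple symmetric random walk, and put $a_b=\mathbb E\max_{0\le j\le b}S_j$. We begin with the stretching construction.

**Lemma 15.** *If all laws in $\mathcal Q$ are carried by $Y$, then $r_{bn}\ge a_bv_n$ for all $b,n\ge1$.*

**Proof.** Take an $n$-round prior with kernels in $\mathcal Q$. We generate a sample $\gamma_1,\dots,\gamma_n$ from it while playing $n$ blocks of $b$ coin flips.

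Suppose $\gamma_1,\dots,\gamma_{i-1}$ have been generated. Let $\nu_i$ be the prior's next law and $\mu_i$ its mean. Draw $z_0,\dots,z_b$ independently from $\nu_i$, along with an independent walk $S$, and put $M_j=-\min_{0\le l\le j}S_l$. In step $j$ of the block, play
$$
(S_j-S_{j-1})\,z_{M_{j-1}} .
$$
At the end of the block, set $\gamma_i=z_{M_b}$. If the $z_l$ are revealed before the block and the signs one at a time, the rewards played form an adversary for the coin menu.

For $l<M_b$, the function $z_l$ is used while the walk passes from $-l$ to $-l-1$. The last function $z_{M_b}$ is used while the walk passes from $-M_b$ to $S_b$. The sum over the block is therefore
$$
Z_i=(S_b+M_b)\gamma_i-\sum_{l<M_b}z_l .
$$
Given the earlier blocks and the walk, $\gamma_i$ and the discarded $z_l$ are independent with law $\nu_i$. In particular, $(\gamma_1,\dots,\gamma_n)$ follows the prior, and $\gamma_i$ carries no information about the walk. Later blocks depend on block $i$ only through $\gamma_i$. Since $\mathbb ES_b=0$ and $\mathbb EM_b=a_b$, it follows that
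$$
\mathbb E[Z_i\mid\gamma_1,\dots,\gamma_n]=a_b(\gamma_i-\mu_i).
$$
By Lemma 3, Jensen's inequality and subadditivity of $h$,
$$
r_{bn}\ge\mathbb E\,h(Z_{1:n})\ge a_b\,\mathbb E\,h(\gamma_{1:n}-\mu_{1:n})\ge a_b\,\mathbb E\Big[h(\gamma_{1:n})-\sum_{i=1}^nh(\mu_i)\Big]=a_bJ(0).
$$
Taking the supremum over priors proves the claim. ∎

**Proof of Lemma 8.** We first show that
$$
a_b\ge\frac{7\sqrt{b+1}-5}9\qquad(b\ge3).\tag{5}
$$
By time reversal, reflection and Wallis' inequality,
$$
a_{b+1}-a_b=\frac12\mathbb P\Big(S_b=\max_{j\le b}S_j\Big)=\frac12\binom b{\lfloor b/2\rfloor}2^{-b}\ge\frac12\sqrt{\frac2{\pi(b+2)}} .
$$
The exact formula gives
$$
(a_3,\dots,a_9)=\Big(1,\frac{19}{16},\frac{11}8,\frac{49}{32},\frac{27}{16},\frac{467}{256},\frac{251}{128}\Big),
$$
and these values satisfy (5). For $b\ge9$, the increment is at least $\frac79(\sqrt{b+2}-\sqrt{b+1})$, because $\sqrt{2/\pi}\,(1+\sqrt{10/11})>14/9$. Hence (5) follows by induction.

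Put $\psi(s)=\max\{1,(7\sqrt s-5)/9\}$. It equals $1$ on $[1,4]$, so (5) gives $\psi(s)\le\max\{1,a_{\lfloor s\rfloor}\}$ for all $s\ge1$.

Since $Y$ is symmetric, both menus contain the coin menu and are carried by $Y$. For $n\le T$ and $b=\lfloor T/n\rfloor$, we therefore have $0\le v_n\le v_T$ and $a_bv_n\le r_{bn}\le r_T\le v_T$. Together these give $v_n\le v_T/\psi(T/n)$.

The function $\psi(s)/s$ is non-increasing, so $u\mapsto1/(u\psi(1/u))$ is non-increasing on $(0,1]$. Its right Riemann sums are at most its integral. Thus
$$
\sum_{n=1}^T\frac1{n\psi(T/n)}\le\int_1^\infty\frac{ds}{s\psi(s)}=\log4+\frac{18}5\log\frac{14}9<2.98 .\qquad∎
$$

**Proof of Theorem 9.** Both menus dominate $Y$. Apply the first part of Proposition 7, then Lemma 8, and then $v_T\le R_T^*$. ∎

**Proof of Theorem 10.** The coin menu of $2Y$ dominates $2Y$, and its value is $2r_T$ by homogeneity. Apply the second part of Proposition 7. If $Y$ is symmetric, then $r_T\le R_T^*$. ∎

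**Proof of Theorem 11.** In both cases $\mathbb E\tau<\infty$, and the hazard $\delta_t=\mathbb P(\tau=t\mid\tau\ge t)$ is non-increasing. Let $\tau_t$ have the law of $\tau-t+1$ given $\tau\ge t$. Define
$$
U_t(f)=\sup\mathbb E\big[h(f+\gamma_{1:\tau_t})-m_{1:\tau_t}\big],\qquad W_t=\delta_th+(1-\delta_t)U_{t+1},
$$
where the supremum is over infinite full-menu adversaries independent of $\tau_t$.

*Dynamic programming.* Replacing $\tau_t$ by $\min\{\tau_t,j\}$ changes every payoff by at most $2\beta\,\mathbb E(\tau_t-j)_+$, which tends to zero as $j\to\infty$. As in Lemma 3, the truncated values satisfy
$$
U_t^{(0)}=h,\qquad U_t^{(j+1)}=B\big(\delta_th+(1-\delta_t)U_{t+1}^{(j)}\big).
$$
Passing to the uniform limit shows that $U_t$ is $1$-Lipschitz and that $U_t=BW_t$. Choose a Borel maximizer in this equation for each $t$. Iterating the equation along these kernels, with the same truncation estimate, shows that they attain $U_t(f)$ for every $t$ and $f$. Thus a maximin prior exists.

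The operator $B$ is monotone, $Bh\ge h$, and $\delta_t\ge\delta_{t+1}$. Induction on $j$ therefore gives $h\le U_t^{(j)}\le U_{t+1}^{(j)}$ for all $t$. Subadditivity of $h$ gives $U_{t+1}\le h+U_{t+1}(0)$. Writing $c_t=\delta_tU_{t+1}(0)$, we conclude that
$$
h\le U_t\le U_{t+1}\le W_t+c_t.\tag{6}
$$

*One round.* Let $f=y_{1:t-1}$. The proof of Lemma 4 gives $-\langle y_t,p_t\rangle\le U_t(f-y_t)-U_t(f)$. Using a coin flip in $U_t=BW_t$ gives $W_t(f+y_t)+W_t(f-y_t)\le2U_t(f)$. Combining these with (6),
$$
-\langle y_t,p_t\rangle\le U_t(y_{1:t-1})-W_t(y_{1:t})+c_t.\tag{7}
$$

*Geometric horizon.* Here $U_t=U$ does not depend on $t$, and $c_t=(1-\rho)U(0)$. Multiply (7) by $\rho^{t-1}$ and sum. Since $\rho^tU(y_{1:t})\to0$, the $U$-terms telescope, leaving
$$
\sum_{t\ge1}(1-\rho)\rho^{t-1}h(y_{1:t})-\sum_{t\ge1}\rho^{t-1}\langle y_t,p_t\rangle\le2U(0).
$$
The left side is the expected regret at time $\tau$. Every learner has expected regret at least $U(0)$ against the maximin prior, which proves the first claim.

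*Polynomial horizon.* Here $\delta_t=2/(t+2)$ and $\mathbb E\tau=2$. By (6) and (7),
$$
-\langle y_t,p_t\rangle\le U_t(y_{1:t-1})-U_{t+1}(y_{1:t})+2c_t .
$$
Since $U_{T+1}\ge h$, the regret after $T$ rounds is at most $U_1(0)+2\sum_{t\le T}c_t$.

Conditioning on the horizon gives $U_t(0)\le\mathbb E\,v_{\tau_t}$. Since $v_n$ is non-decreasing and $v_n/n$ is non-increasing, $v_n\le(v_t/t)\max\{t,n\}$. Hence $U_1(0)\le2v_1$, and
$$
U_{t+1}(0)\le\frac{v_t}t\big(t+\mathbb E(\tau_{t+1}-t)_+\big)=\frac{v_t}t\Big(t+\frac{(t+1)(t+2)}{2t+1}\Big)\le\frac{v_t}t\cdot\frac{3(t+2)}2 .
$$
Therefore $c_t\le3v_t/t$. By Lemma 8, the regret is at most $2v_1+6\cdot2.98\,v_T\le20R_T^*$. ∎

## Appendix C. Regret Bounds for the Examples

**Proof of Proposition 12.** Let $X=\{1,2\}$ and
$$
Y=\big\{(c+a,\,c-a):a\in\{-1,1\},\ c\in\{-1,0,1\}\big\}.
$$
The common term $c$ cancels both in the regret and in (3). Giving $a$ a bias $\theta$ raises the expected continuation value by at most $|\theta|$, by the Lipschitz property, and raises $m(\nu)$ by exactly $|\theta|$. So the prior with $c=0$ and independent fair signs $a$ is maximin, for both fixed and geometric horizons.

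This is the game of Cover (1965), whose geometric version is solved by Gravin, Peres and Sivan (2016). Its minimax regrets are, respectively,
$$
R_T^*=\mathbb E|S_T|=\sum_{j=0}^{T-1}\mathbb P(S_j=0),\qquad G=\mathbb E|S_\tau|=\sum_{j\ge0}\rho^j\,\mathbb P(S_j=0)=\frac1{\sqrt{1-\rho^2}} .
$$

Break a tie at $(j,j)$ in favor of action $1$ if $j$ is an even integer, and in favor of action $2$ otherwise. Let the true adversary use $c=1$ and $a=(-1)^t$ in round $t$. Write $S$ for the sum of the simulated signs.

- For odd $t$, the learner picks action $1$ exactly when $S\ge0$. Its expected reward is $1-\mathbb P(S=0)$.
- For even $t$, it picks action $1$ exactly when $S>1$. Its expected reward is $1-\mathbb P(|S|\le1)$.

After $t$ rounds, the best action has total reward at least $t$.

For even $T$, the identity $\mathbb P(S_j=1)=\mathbb P(S_{j+1}=0)$ now shows that the regret is
$$
3\sum_{l=1}^{T/2}\mathbb P(S_{2l}=0)\ge3R_T^*-3 .
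$$

Under geometric stopping, the same identity gives
$$
\mathbb P(S=0)=\frac{(1-\rho)(G-1)}\rho,\qquad\mathbb P(S=1)=\mathbb P(S=-1)=\frac{(1-\rho)(G-1)}{\rho^2}.
$$
Each is at least $(1-\rho)(G-1)$. Weighting round $t$ by $\rho^{t-1}$, the expected regret is at least $(G-1)(1+3\rho)/(1+\rho)$. This is asymptotic to $2G$ as $\rho\to1$, matching Theorem 11. ∎

**Proof of Proposition 13.** We use the Sudakov–Fernique inequality in the following form (see Chatterjee, 2005). If Gaussian vectors $A,A'$ have equal means and $\mathbb E(A_i-A_j)^2\le\mathbb E(A'_i-A'_j)^2$ for all $i,j$, then $\mathbb E\max_iA_i\le\mathbb E\max_iA'_i$. It extends to continuous processes by exhausting a countable dense subset of $X$.

For real $s\ge0$, put $V_s(f)=\mathbb E\,h(f+\sqrt s\,\gamma)$, which agrees with (3) at integers. Jensen's inequality and subadditivity give
$$
0\le V_{s'}-V_s\le(\sqrt{s'}-\sqrt s)\,w\qquad(s'\ge s).
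$$
Let $\xi$ be a standard normal variable and let $c\ge0$. Sudakov–Fernique gives $\mathbb E\,h(f+c\xi y)\le\mathbb E\,h(f+cL\gamma)$ for every $f$. Adding an independent copy of $\sqrt n\,\gamma$ to $f$ and averaging,
$$
\mathbb E\,V_n(f+c\xi y)\le V_{n+c^2L^2}(f).\tag{8}
$$

Fix $t$, and let $n=T-t+1$ and $\phi(\theta)=V_n(y_{1:t-1}+\theta y_t)$. By (8),
$$
\mathbb E\,\phi(\theta+c\xi)-\phi(\theta)\le\frac{c^2L^2w}{2\sqrt n}.
$$
Dividing by $c^2/2$ and letting $c\to0$ shows that the convex function $\phi$ satisfies $\phi''\le L^2w/\sqrt n$ in the sense of distributions. So $\phi$ is differentiable, and $\phi'(0)=\langle y_t,p_t\rangle$ by Lemma 4. Therefore
$$
V_{n-1}(y_{1:t})\le\phi(1)\le V_n(y_{1:t-1})+\langle y_t,p_t\rangle+\frac{L^2w}{2\sqrt n}.
$$
Summing over $t$ proves the first bound.

If $L\le1/\sqrt{2\pi}$, take $c=\sqrt{2\pi}$ in (8). Since $\mathbb E[c\xi\mid\operatorname{sign}\xi]=2\operatorname{sign}\xi$, Jensen's inequality shows that the menu dominates $2Y$. Proposition 7 gives the second bound.

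Finally, assume (1) and put $\varrho=k(x,x')/\sigma^2$. Applying (1) to both orderings of $x,x'$ gives $|y(x)-y(x')|\le(\beta+C_{Y,k})(1-\varrho)$. Multiply this by $|y(x)-y(x')|\le2\beta$ and use $d_k(x,x')^2=2\sigma^2(1-\varrho)$. This yields the stated value of $L^2$. ∎

**Proof of Proposition 14.** A coin adversary has orthogonal increments of Euclidean norm at most one. Hence $\mathbb E\,h(\gamma_{1:T})\le\mathbb E\|\gamma_{1:T}\|_2\le\sqrt T$. So $r_T\le\sqrt T$, and Theorem 9 gives the upper bound.

For the lower bound, we use two standard facts (Boucheron, Lugosi and Massart, 2013). The variance of the maximum of a Gaussian vector is at most its largest coordinate variance. Sudakov's minoration states that $w\ge c_0\sqrt{\log N}\min_{i\ne j}d_k(i,j)$ for a universal $c_0>0$, with $w$ and $d_k$ as in Proposition 13. Choose $N$ so that $\log N\ge(16T/c_0)^2$.

*Case 1: $w\ge2\sqrt T$.* Put $Z=h(\gamma)-\gamma(1)\ge0$. For each $j$,
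$$
w=\mathbb EZ\ge\mathbb E(\gamma(j)-\gamma(1))_+=\frac{d_k(j,1)}{\sqrt{2\pi}},
$$
so $\operatorname{Var}Z\le2\pi w^2$. The Paley–Zygmund inequality gives
$$
\mathbb P(Z>\sqrt T)\ge\mathbb P(Z>w/2)\ge\frac1{4(1+2\pi)}>\frac1{30}.
$$
Let the adversary always play $e_1$. For $t\le\lceil T/2\rceil$, the event $Z>\sqrt T$ implies $\sqrt{T-t+1}\,Z>t-1$, so action $1$ is not played. The regret is therefore at least $T/60$.

*Case 2: $w<2\sqrt T$.* By Sudakov's minoration, some pair $i\ne j$ has $d_k(i,j)\le1/(8\sqrt T)$. Let the adversary play $e_i/2,\ e_j,\ e_i,\ e_j,\dots$. The best action earns $T/2$.

In every round after the first, the action about to be rewarded trails the other member of the pair by $1/2$. By Chebyshev's inequality, it is played with probability at most $4T\,d_k(i,j)^2\le1/16$. The regret is thus at least $T/2-1/2-T/16\ge3T/16$. ∎
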